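# MATRIX ROUNDING ALONG ANY NUMBER OF DIRECTIONS AND THE WINDOWS OF BOUNDED $L_p$-DISCREPANCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which families of regions allow every real matrix to be rounded with an error independent of the sizes of the matrix and the regions. Row and column segments do, because they form a unimodular family. We prove that segments in any fixed number $t$ of pairwise nonparallel lattice directions do as well: some rounding has error $O(\sqrt{t\log 2t})$ on every segment. This is optimal up to the logarithm. The previous bound, already for three directions, was $O(\sqrt{\log n})$ for $n$ entries. More generally, we prove a prefix Beck–Fiala theorem for set systems with bounded pairwise intersections. We then prove a converse. For finite $p$, an integer-weighted window has bounded normalized $L_p$ discrepancy, uniformly over all families of its translates, if and only if it is a signed sum of boundedly many arithmetic progressions. For convex windows this also holds for $p=\infty$. The first proof gives no efficient algorithm, and the second gives no explicit bound on the number of progressions.

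**Key words.** arithmetic progression, digital halftoning, discrepancy, laminar family, matrix rounding, prefix Beck–Fiala problem

**AMS subject classifications.** 11K38, 11B30, 43A25, 68R05

## 1. Introduction

Rounding a matrix changes each entry by less than one, but these changes may accumulate over a large region. For some families of regions the accumulation can be prevented altogether, and the usual reason is total unimodularity. In this paper we show that bounded error is possible far beyond the unimodular families. We also determine where it ends when the regions are translates of one shape.

### 1.1. Rounding problem and discrepancy measure

We regard a matrix as a finitely supported function $A:\mathbb Z^D\to[0,1]$. Images have $D=2$, but no bound below depends on $D$. A *rounding* of $A$ is a function $B$ with $B(y)\in\{\lfloor A(y)\rfloor,\lceil A(y)\rceil\}$ for all $y$. In particular, integral entries stay fixed. The *error* on a region $R$ is $|\sum_{y\in R}(A(y)-B(y))|$.

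A *progression* with *step* $d\ne0$ is a set $\{x+kd:0\le k<m\}$. Row, column, and diagonal segments are examples.

A *window* is a finitely supported function $f:\mathbb Z^D\to\mathbb Z$, typically the indicator of a neighborhood of a pixel. Its *normalized $L_p$ discrepancy* is
$$\delta_p(f)=\sup_{X,A}\ \min_B\Big[\frac1{|X|}\sum_{x\in X}\Big|\sum_y f(y-x)(A(y)-B(y))\Big|^p\Big]^{1/p},$$
where $X$ ranges over all finite nonempty sets of positions. For $p=\infty$ the mean is replaced by a maximum. Thus $\delta_p(f)\le C$ says that every family $\mathcal F$ of translates of $f$ has $L_p$ discrepancy at most $C|\mathcal F|^{1/p}$.

Let $\ell(f)$ be the least number of terms in a representation $f=\sum_i\pm1_{P_i}$ by progressions $P_i$.

### 1.2. Motivation

Asano, Katoh, Obokata, and Tokuyama [4] treated digital halftoning as matrix rounding under the $L_p$ discrepancy. They worked with unions of two laminar families, which are unimodular and have bounded error per region. They observed that unimodularity can fail for three partitions, and they asked which region families make the best criterion.

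Two questions arise. The initial segments of rows and columns form two laminar families; is bounded error lost when the diagonals are added? And which neighborhoods can be placed at arbitrary pixels while keeping a guarantee of the unimodular kind?

### 1.3. Known results

Baranyai [7] obtained error less than 1 on all rows and columns. The same holds for their initial segments; see Knuth [18] and Doerr et al. [12]. Three arbitrary laminar families behave differently: Newman, Neiman, and Nikolov [21] found three permutations whose initial segments have discrepancy $\Omega(\log n)$.

Segments in $t$ directions are an instance of the *prefix Beck–Fiala problem* [6]. Here the $n$ elements are ordered, each lies in at most $t$ sets, and all initial parts of all sets must be balanced. Banaszczyk's theorem [5] gives error $O(\sqrt{t\log(tn)})$. Kulkarni, Reis, and Rothvoss [19] attained this online, and Aden-Ali [1] did so in linear time. Guo, Fang, and Lu [14] recently proved the Komlós conjecture, and Karingula and Lovett [16] simplified the proof. That theorem controls whole lines but not their segments, and its prefix version for general vectors is false [17].

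For translates of a window, Doerr [11] improved the bound of [4] for the $2\times2$ square to $0.5463$ per region. We know of no earlier classification of windows.

The closest structural results concern the inverse Littlewood problem; see Bloom and Green [8]. A recent preprint of Alsalem [2] states that a set of $N$ integers with Fourier $L_1$ norm $O(\log N)$ agrees, outside $N^\eta$ points, with a signed sum of boundedly many progressions. Bounded discrepancy implies that norm bound, so for subsets of $\mathbb Z$ our intermediate Proposition 6.3 would follow from [2]. We need it for integer weights and prove it independently. The norm bound cannot give an exact representation, since it survives the addition of $\log N$ arbitrary points.

### 1.4. Our results

Our first theorem replaces the number of elements in Banaszczyk's bound by the largest intersection of two sets.

**THEOREM 1.1.** *Let $\mathcal L$ be a family of subsets of $\{1,\dots,n\}$. Suppose that every element lies in at most $t$ sets and that two distinct sets share at most $\kappa$ elements, where $t,\kappa\ge1$. Then every vector in $[0,1]^n$ has a rounding whose error on $L\cap I$ is $O(\sqrt{t\log(2t\kappa)})$ for every $L\in\mathcal L$ and every interval $I$.*

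**COROLLARY 1.2.** *Let $d_1,\dots,d_t\in\mathbb Z^D$ be pairwise nonparallel. Every matrix has a rounding with error $O(\sqrt{t\log2t})$ on all progressions with these steps. For suitable steps in $\mathbb Z^2$, error $\Omega(\sqrt t)$ is unavoidable.*

Our second theorem shows that progressions are the only source of bounded discrepancy for windows.

**THEOREM 1.3.** *There is a nondecreasing function $\Phi$ such that the following hold for every window $f$.*

(a) $\ell(f)\le\Phi(\delta_1(f))$.

(b) $\delta_p(f)=O(\sqrt p\,\ell(f)^{3/2})$ *for $1\le p<\infty$.*

(c) *If $f$ is a signed sum of $\ell$ progressions, any two of whose steps are equal or nonparallel, then $\delta_\infty(f)=O(\ell^{3/2}\sqrt{\log2\ell})$.*

Since $\delta_1\le\delta_p$, a class of windows has bounded $\delta_p$ for a finite $p$ exactly when it has bounded $\ell$.

Sections 2 and 3 prove the upper bounds. Sections 4–6 prove the lower bound in Corollary 1.2 and Theorem 1.3(a). Section 7 treats geometric windows, including the case $p=\infty$.

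## 2. Vector balancing with feedback

In error diffusion, each entry is perturbed by earlier errors before it is rounded. We need a balancing theorem that permits this. Fix functions $o_i:\mathbb R^{i-1}\to[-\frac12,\frac12]$. Call $u\in\mathbb R^n$ *admissible* if
$$u_i+o_i(u_1,\dots,u_{i-1})\in\{-1,1\}\qquad(1\le i\le n).$$

For a distribution $P$, let $\mathrm{sh}(P,w)$ be the total variation distance between $P$ and its translate by $w$. The next lemma uses the splitting argument of Karingula and Lovett [16], based on [14]. We add only the observation that it tolerates the offsets $o_i$.

**LEMMA 2.1.** *Let $P$ be a finitely supported distribution on $\mathbb R^m$ with mean $\bar P$, and suppose that $\mathrm{sh}(P,6v_i)\le1/6$ for $1\le i\le n$. Then $\bar P+\sum_i u_iv_i\in\operatorname{conv}(\operatorname{supp}P)$ for some admissible $u$.*

*Proof.* We use induction on $n$, for all $m$ at once. The case $n=0$ is clear. Put $v=v_n$ and define a distribution on $\mathbb R^m\times\{0,1\}$ by
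$$Q(x,0)=\tfrac12\max\{P(x+3v),P(x-3v)\},\qquad Q(x,1)=\tfrac12\min\{P(x+3v),P(x-3v)\}.$$
Its mean is $(\bar P,\beta)$, where $\beta=(1-\mathrm{sh}(P,6v))/2\ge5/12$. Sorting a pair of numbers does not increase $L_1$ distances, so $\mathrm{sh}(Q,(w,0))\le\mathrm{sh}(P,w)$. By induction there are an admissible $(u_1,\dots,u_{n-1})$ and a distribution on $\operatorname{supp}Q$ with mean $(\bar P+\sum_{i<n}u_iv_i,\beta)$.

Move the mass at each $(x,0)$ to a point $x\pm3v$ of $\operatorname{supp}P$. The mass at $(x,1)$ can be divided freely between both such points. The resulting distributions have means $\bar P+\sum_{i<n}u_iv_i+sv$, where $s$ fills an interval $[s_0-3\beta,s_0+3\beta]$ with $|s_0|\le3(1-\beta)$. This interval has length greater than 2 and meets $[-\frac12,\frac12]$. Hence it contains $-o_n-1$ or $-o_n+1$, which we take as $u_n$. □

In the following theorem, constraints of small Euclidean norm are almost free. The use of Fisher information in its proof follows Smirnov and Vershynin [24].

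**THEOREM 2.2.** *Let $c_0=10^{-5}$. Suppose that the nonzero vectors $r_1,\dots,r_m\in\mathbb R^n$ satisfy*
$$\sum_k r_{ki}^2\exp(-c_0/\|r_k\|^2)\le c_0\qquad(1\le i\le n).\tag{2.1}$$
*Then some admissible $u$ satisfies $|\langle r_k,u\rangle|\le1$ for all $k$.*

*Proof.* Define an even convex function $\psi$ by letting $e^{-\psi(x)}$ equal 1 for $|x|\le\frac12$, $\sin^2\pi x$ for $\frac12\le|x|\le1$, and 0 otherwise. Let $P$ have density proportional to $e^{-V}$, where
$$V(u)=\|u\|^2/1800+\sum_k\psi(\langle r_k,u\rangle).$$
The density has a Lipschitz gradient and Gaussian decay, so its second derivatives integrate to zero. This gives
$$\mathbf E(\partial_iV)^2=\mathbf E\,\partial_i^2V=\frac1{900}+\sum_kr_{ki}^2\,\mathbf E\,\psi''(\langle r_k,u\rangle).$$

The variable $\langle r_k,u\rangle$ has density proportional to $e^{-\psi}\gamma g$, where $\gamma(x)=\exp(-x^2/(1800\|r_k\|^2))$. By Prékopa's theorem $g$ is log-concave. It is also even, and hence nonincreasing in $|x|$. The function $\psi''e^{-\psi}$ equals $2\pi^2$ for $\frac12<|x|<1$ and vanishes for $|x|<\frac12$. Therefore
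$$\mathbf E\,\psi''(\langle r_k,u\rangle)\le\frac{2\pi^2\gamma(\frac12)g(\frac12)}{\frac12\gamma(\frac14)g(\frac14)}\le4\pi^2\exp(-c_0/\|r_k\|^2).$$
It follows that
$$\mathrm{sh}(P,6e_i)\le3\,\mathbf E|\partial_iV|\le3\,(1/900+4\pi^2c_0)^{1/2}<0.12.$$

Condition $P$ on a large centered cube and round it to a fine grid $N^{-1}\mathbb Z^n$. The result is symmetric and finitely supported, and its shift distances at the vectors $6e_i$ are below $1/6$. On its support $|\langle r_k,u\rangle|\le1+\varepsilon$, with $\varepsilon$ as small as we wish. Apply Lemma 2.1 with $v_i=e_i$. Since there are finitely many admissible vectors, we may let $\varepsilon\to0$. □

## 3. Upper bounds for the discrepancy

### 3.1. A linear feedback system

Let $\mathcal L$ be as in Theorem 1.1, and let $v_i\in\{0,1\}^{\mathcal L}$ indicate the sets containing $i$. Put $\alpha=c_0/(8t)$. For $u\in\mathbb R^n$ define $x_0=0$ and
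$$o_i=-\alpha\langle x_{i-1},v_i\rangle,\qquad z_i=u_i+o_i,\qquad x_i=x_{i-1}+z_iv_i.$$
This is the drift used in the self-balancing walk [3]. All these quantities are linear forms in $u$, and we identify a form with its coefficient vector. The coordinate $x_i(L)$ is the sum of $z$ over $L\cap\{1,\dots,i\}$.

With $M_i=I-\alpha v_iv_i^T$ we have $x_i=M_ix_{i-1}+u_iv_i$ and
$$\|M_ix\|^2\le\|x\|^2-\alpha\langle x,v_i\rangle^2.\tag{3.1}$$
If $u$ is a coordinate vector, telescoping (3.1) gives
$$\sum_io_i^2\le\alpha t,\qquad\sum_iz_i^2\le2.\tag{3.2}$$

The next lemma is the only place where the intersections matter. It says that a long average of prefix sums depends only weakly on $u$.

**LEMMA 3.1.** *There is a positive integer $Z=O(\kappa^2t^{13})$ with the following property. If $E\subseteq L\in\mathcal L$ and $|E|\le k$, then the form $k^{-1}\sum_{i\in E}x_i(L)$ has squared norm at most $(3/\alpha)\min\{1,(Z/k)^{1/6}\}$.*

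*Proof.* Put $c_i=1_E(i)/k$ and run the system backward:
$$y_n=c_ne_L,\qquad y_i=c_ie_L+M_{i+1}y_{i+1}.$$
The coefficient of $u_i$ in our form is $g_i=\langle y_i,v_i\rangle$. Since $\sum c_i\le1$, we have $\|y_i\|\le1$. Adding $c_ie_L$ raises the squared norm by at most $2c_i|y_i(L)|$, so (3.1) gives
$$\alpha\sum_ig_i^2\le\frac2k\sum_{i\in E}|y_i(L)|\le2.\tag{3.3}$$

For a set $L'=\{i_1<\dots<i_m\}$ of the family, write $\eta_j=y_{i_j}(L')$ and $\eta_{m+1}=0$. The difference $\eta_j-\eta_{j+1}$ is the sum of $-\alpha g_{i_{j+1}}$ (if $j<m$) and $c_{i_j}$ (if $L'=L$). Consequently
$$\sum_{L'}\sum_j(\eta_j-\eta_{j+1})^2\le2\alpha^2t\sum_ig_i^2+2\sum_ic_i^2\le6.\tag{3.4}$$

For $0<\mu\le1$, let $N(\mu)$ count the elements $i$ with $|y_i(L')|\ge\mu$ for some $L'\ni i$. We bound $N(\mu)$ in terms of $N(\nu)$, where $\nu=\mu/(4t)$.

An *excursion* of $L'$ is a maximal run of consecutive elements of $L'$ on which $|\eta_j|\ge\nu$, provided that $|\eta_j|\ge2\nu$ somewhere in the run. The total length of all excursions is at most $tN(\nu)$. Over each of them, $\sum|\eta_j-\eta_{j+1}|\ge\nu$. By (3.4) and the Cauchy–Schwarz inequality, there are at most $\nu^{-1}\sqrt{6tN(\nu)}$ excursions.

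The *span* of an excursion is the interval from its first element to its last. For $L'\ne L$, the coordinate $y_s(L')$ is constant on $i_j\le s<i_{j+1}$, so its absolute value is at least $\nu$ throughout a span. Since $\|y_s\|\le1$, each $s$ lies in at most $1+\nu^{-2}\le2\nu^{-2}$ spans. Charge each pair of overlapping spans to the one that starts later. This shows that there are at most $2\nu^{-3}\sqrt{6tN(\nu)}$ such pairs.

Now let $i$ be counted by $N(\mu)$. By (3.3), at most $8/(\alpha\mu^2)$ elements have $|g_i|\ge\mu/2$. If $|g_i|<\mu/2$, then a second set through $i$ has a coordinate of absolute value at least $\mu/(2t)=2\nu$. Thus $i$ belongs to excursions of two different sets, and such a pair shares at most $\kappa$ elements. We obtain
$$N(\mu)\le\frac8{\alpha\mu^2}+2\kappa\nu^{-3}\sqrt{6tN(\nu)}.$$

The number $Z_0=\sup_{0<\mu\le1}\mu^6N(\mu)$ is finite, and it satisfies
$$Z_0\le8/\alpha+2\kappa(4t)^6\sqrt{6tZ_0}.$$
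Hence $Z_0\le Z$ for an integer $Z=O(\kappa^2t^{13})$ depending only on $t$ and $\kappa$. The $j$th largest of the numbers $|y_i(L)|$, $i\in E$, is therefore at most $(Z/j)^{1/6}$. Substituting in (3.3) completes the proof. □

### 3.2. Rounding along many directions

*Proof of Theorem 1.1.* We first find signs. For $L=\{i_1<i_2<\cdots\}$, put $S(L,m)=x_{i_m}(L)$, with $S(L,m)=0$ for $m\le0$. Let $k_{-1}=1$ and $k_j=2^jZ$ for $j\ge0$. For $1\le m\le|L|$ define
$$S_j(L,m)=\frac1{k_j}\sum_{0\le h<k_j}S(L,m-h),\qquad W_j=S_{j-1}-S_j.$$
Choose $J$ with $k_J\ge n^2$. Then $S=W_0+\dots+W_J+S_J$.

By Lemma 3.1, $\|W_j(L,m)\|^2=O(t\,2^{-j/6})$. On the other hand, $W_j(L,m)$ is a combination of the last $k_j$ values of $z$ on $L$, with coefficients in $[0,1]$. If $u$ is a coordinate vector, (3.2) therefore gives
$$\sum_{L,m}W_j(L,m)^2\le2tk_j^2.$$

Let $b_j=C\,2^{-j/12}\sqrt{t\ln(2k_j)}$, where $C$ is a large absolute constant. We apply Theorem 2.2 to the nonzero forms among $2o_i$ and $W_j(L,m)/b_j$ for $0\le j\le J$. By (3.2), the forms $2o_i$ contribute at most $4\alpha t=c_0/2$ to (2.1). For the others the exponential factor is at most $(2k_j)^{-3}$, so they contribute at most
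$$\sum_j\frac{2tk_j^2}{b_j^2(2k_j)^3}\le\frac1{C^2}\sum_j2^{-5j/6}\le\frac{c_0}2.$$

As offsets we use the forms $o_i$ truncated to $[-\frac12,\frac12]$. The vector $u$ given by the theorem satisfies $|2o_i|\le1$, so no truncation occurs and $z\in\{-1,1\}^n$. Then $|S_J|\le n^2/k_J\le1$, and
$$|S(L,m)|\le1+\sum_jb_j=O\big(\sqrt{t\log(2t\kappa)}\big).$$

We pass to roundings by the usual bitwise method [20]. Truncate the input to so many binary digits that the total change is below 1. If the last digit has value $2^{-j}$, find signs $z_i$ for the elements where this digit is 1, and add $2^{-j}z_i$ to them. This is possible because the hypotheses pass to subsets of the elements. It removes one digit and leaves integral entries fixed. Repeating it gives a rounding, and the errors form a geometric series. Finally, $L\cap I$ is a difference of two initial parts of $L$. □

For the upper bound in Corollary 1.2, order the support of $A$ lexicographically and take the lines $x+\mathbb Zd_j$ as the sets. The order is monotone along each line, and $\kappa=1$. Theorem 1.3(c) follows by the triangle inequality.

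### 3.3. Arbitrary steps and finite $p$

Parallel steps may have large intersections. Here we use the following theorem [19, 1]: any sequence of vectors of norm at most 1 has random signs for which every prefix sum is $O(1)$-subgaussian.

*Proof of Theorem 1.3(b).* Let $f$ be a signed sum of $\ell$ progressions. Each pixel lies on at most $\ell$ lines with the corresponding steps, so its incidence vector has norm at most $\sqrt\ell$. The cited theorem gives random signs whose sum on each progression with one of these steps has $L_p$ norm $O(\sqrt{p\ell})$.

Use these signs in the bitwise method. By Minkowski's inequality, the error on each translate of $f$ has $L_p$ norm $O(\sqrt p\,\ell^{3/2})$. Averaging the $p$th powers over $X$ shows that a suitable rounding exists. □

## 4. Consequences of bounded discrepancy

For $K\ge1$, call a matrix *$K$-tame* if every $k\times k$ minor has absolute value at most $K^k$. For integer matrices, 1-tameness is total unimodularity. A function $f$ on an abelian group is $K$-tame if all matrices $(f(x_i+y_j))$ are. The first lemma is the volume argument of [20].

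**LEMMA 4.1.** *Suppose that, for every $k\times k$ submatrix $M$ of a matrix and every $a\in[0,1]^k$, some $b\in\{0,1\}^k$ satisfies $\|M(a-b)\|_1\le k\delta$. Then the matrix is $\max\{1,4e\delta\}$-tame. In particular, every window $f$ is $\max\{1,4e\delta_1(f)\}$-tame.*

*Proof.* The set $M[0,1]^k$ is covered by $2^k$ balls of $L_1$ radius $k\delta$. Hence $|\det M|\le2^k(2k\delta)^k/k!\le(4e\delta)^k$. □

Write $\mathrm e(\theta)=e^{2\pi i\theta}$ and $\hat f(\xi)=\sum_xf(x)\mathrm e(-x\cdot\xi)$ for $\xi\in(\mathbb R/\mathbb Z)^D$.

**LEMMA 4.2.**

(a) *The $j$th singular value of a $K$-tame $n\times n$ matrix is at most $eKn/j$. Its trace norm is at most $eKn(1+\ln n)$.*

(b) *A $K$-tame integer matrix with $n$ columns has at most $(n+1)^{O_K(1)}$ distinct rows.*

(c) *The sum of two $K$-tame functions is $4K$-tame. The indicator of a progression is 1-tame.*

(d) *For a $K$-tame window $f$, the set $\{|\hat f|>\lambda\}$ has measure at most $eK/\lambda$.*

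*Proof.* (a) By the Cauchy–Binet formula, $s_j^{2j}$ is at most the sum of the squared $j\times j$ minors. This sum is at most $\binom nj^2K^{2j}$.

(b) For each half-integer $\theta\in(-K,K)$, consider the sets $\{j:M_{ij}>\theta\}$. Suppose that they shatter $m$ columns, where $m$ is a power of 2. Choose $m$ rows on which the signs of $M_{ij}-\theta$ form a Hadamard matrix. Pairing with that matrix and using (a) gives $m^{3/2}/2\le eKm(1+\ln m)+Km$. So $m=O_K(1)$, and the Sauer–Shelah lemma applies for each $\theta$.

(c) A $k\times k$ minor of a sum expands into at most $4^k$ products of complementary minors. For a progression, order the columns line by line. The ones in each row are then consecutive, so the matrix is totally unimodular.

(d) On a cube with $n$ points, $(f(x-y))$ differs from its periodic version by a matrix of rank $o(n)$. The singular values of the periodic version are the values of $|\hat f|$ on a grid. Apply (a) and let $n\to\infty$. □

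*Proof of the lower bound in Corollary 1.2.* We use the trace method of [9]. Take the $t\times t^2$ grid, with $n=t^3$ points, and the steps $(1,s)$ for $1\le s\le t$. At most $2n$ lines meet the grid, each in at most $t$ points. Their incidence matrix $M$ satisfies $\operatorname{tr}M^TM=nt$ and $\operatorname{tr}(M^TM)^2\le2nt^2$. By the Paley–Zygmund inequality, at least $n/8$ singular values are at least $\sqrt{t/2}$. Pad $M$ with zeros to size $2n\times2n$ and apply Lemmas 4.1 and 4.2(a). □

For a function $J$ on a discrete abelian group $\Lambda$, let $\|J\|_B$ be the least $C$ such that
$$\Big|\sum_xc(x)J(x)\Big|\le C\sup_\chi\Big|\sum_xc(x)\chi(x)\Big|$$
for all finitely supported $c$, where $\chi$ ranges over the characters. Equivalently, $J$ is the Fourier transform of a measure of norm $\|J\|_B$. This norm is submultiplicative, and it is unchanged when a function is lifted from a quotient group [22].

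We use Cohen's idempotent theorem [10] in the form given by Green and Sanders [13].

**THEOREM 4.3.** *If $J:\Lambda\to\mathbb Z$ and $\|J\|_B\le C$, then $J$ is a signed sum of at most $L_0(C)$ indicators of cosets of subgroups.*

Theorem 1.2 of [13] is the $\{0,1\}$-valued case. The integer case follows because the indicator of each level set of $J$ is a polynomial in $J$ whose degree and coefficients are bounded in terms of $C$.

The next lemma will show that the jumps of a tame function satisfy this hypothesis.

**LEMMA 4.4.** *Let $U,V:\Lambda\to\mathbb Z$. For finite $Y\subseteq\Lambda$, form the $k\times k$ block matrix whose $(i,j)$ block is $(U(x-y))_{x,y\in Y}$ if $i\ge j$ and $(V(x-y))_{x,y\in Y}$ if $i<j$. If all these matrices are $K$-tame, then $\|U-V\|_B\le\pi eK$.*

*Proof.* Let $\sup_\chi|\sum c(x)\chi(x)|\le1$, so that $(c(x-y))_{x,y\in Y}$ has operator norm at most 1. By Hilbert's inequality, the matrix with entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. Pair the block matrix with the tensor product of these two matrices. Lemma 4.2(a) gives
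$$(k\ln k-O(k))\Big|\sum_{x,y\in Y}c(x-y)(U-V)(x-y)\Big|\le\pi eKk|Y|(1+\ln(k|Y|)).$$
Let $k\to\infty$. Then divide by $|Y|$ and let $Y$ run through a Følner sequence of the group generated by $\operatorname{supp}c$. □

## 5. Tame functions on a continuous group

Limits of large windows will be functions on locally compact groups. We first classify these.

**PROPOSITION 5.1.** *Let $\mathbb G=\mathbb R\times H$ be a second countable locally compact abelian group, and let $F\in L_1(\mathbb G)$ be integer-valued. Suppose that, for every $k$, the matrix $(F(x_i+y_j))_{i,j\le k}$ is $K$-tame for almost all $x_i,y_j$. Then there are a finite set $T\subset\mathbb R$ and an open subgroup $H_1\le H$ such that, up to null sets, $F(s,y)$ is invariant under $H_1$ and independent of $s$ on each component of $\mathbb R\setminus T$.*

*Proof. Step 1: $F$ is locally constant almost everywhere.* This step is close to a theorem of Simon [23]. Let $O$ be the open set of points near which $F$ is essentially constant. Suppose that its complement is not null. Then there are a level set $E$ of $F$ and a set $E_0\subseteq E\setminus O$ of finite positive measure.

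We construct $y_1,y_2,\dots$ such that, for every $n$ and every $\sigma\in\{0,1\}^n$, the set
$$V_\sigma=\{x\in E_0:1_E(x+y_i)=\sigma_i\text{ for }i\le n\}$$
has positive measure. Given these sets, there is an open neighborhood $N$ of 0 on which $|(V_\sigma+y)\cap E_0|>0$ for all $\sigma$.

The continuous function $y\mapsto|(V_\sigma+y)\setminus E|$ cannot vanish on a nonempty open set $N'\subseteq N$. Otherwise, Fubini's theorem would give $x+N'\subseteq O$ for almost every $x\in V_\sigma$, contrary to $|(V_\sigma+y)\cap E_0|>0$. We may therefore choose $y_{n+1}\in N$ outside finitely many nowhere dense zero sets.

Positivity of all $|V_\sigma|$ is an open condition on $(y_1,\dots,y_n)$. Hence there is a $K$-tame matrix with $n$ columns and $2^n$ distinct rows. This contradicts Lemma 4.2(b).

So $O$ has full measure, and we take $F$ to be locally constant on $O$. By perturbation, every matrix $(F(x_i+y_j))$ with all arguments in $O$ is $K$-tame.

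*Step 2: the jumps on a line are isolated.* Call $y\in H$ *regular* if $(s,y)\in O$ for almost every $s$. Fix a regular $y$ and put $u(s)=F(s,y)$. Let $\Omega\subseteq\mathbb R$ be the set of points near which $u$ is essentially constant, and take $u$ to be locally constant there. The set $\Omega$ is open and has full measure. Matrices $(u(s_i+s'_j))$ with arguments in $\Omega$ are $K$-tame. We claim that $\mathbb R\setminus\Omega$ has no accumulation point.

Suppose that it has one. Then two values of $u$ occur arbitrarily close to that point on one side. Let $\theta$ be a half-integer between them. Let $E^+$ and $E^-$ be the largest open sets on which $u>\theta$ and $u<\theta$ almost everywhere. Call an open interval *rising* if it contains points $s<s'$ with $s\in E^-$ and $s'\in E^+$.

Put $L=L_0(\pi eK)$ and $m=2^L+1$. For any $\eta>0$, some interval of length $\eta$ contains $m$ rising intervals with disjoint closures.

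In a rising interval let $c=\sup(E^-\cap(-\infty,s'))$. Then $(c,s')\subseteq E^+$, and every interval around $c$ is rising. Thus, for every sufficiently small $a>0$, there is a rising subinterval $I$ with $\bar I+a\subseteq E^+$. Symmetrically, for every sufficiently small $b<0$, there is one with $\bar I+b\subseteq E^-$.

Apply these two facts alternately to all $m$ intervals at once. Choose $a_k,b_k,a_{k-1},\dots,a_1,b_1$ in this order, each small enough not to disturb the earlier inclusions. We obtain a vector $\mathbf s=(s_1,\dots,s_m)$, with one coordinate in each original interval, such that
$$s_r+a_i+b_j\in E^+\quad(i\ge j),\qquad s_r+a_i+b_j\in E^-\quad(i<j).$$
We may assume that $|a_i|,|b_j|<1/k$. After a small common shift of the $a_i$, we may also assume that $z\cdot\mathbf s+a_i+b_j\in\Omega$ for all $z\in\mathbb Z^m$.

Fix $n$ and take $k$ large. By Ramsey's theorem there are $2n$ indices among which, for $i\ne j$, the function
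$$z\mapsto u(z\cdot\mathbf s+a_i+b_j)\qquad(z\in\{-n,\dots,n\}^m)$$
depends only on the order of $i$ and $j$. Call it $U_n$ for $i>j$ and $V_n$ for $i<j$. Keep the $a_i$ in even positions and the $b_j$ in odd positions, so that the diagonal also carries $U_n$.

Along a subsequence, $U_n\to U$ and $V_n\to V$ pointwise, and the vectors $\mathbf s$ converge to a vector $\mathbf s^*$ with distinct coordinates. Lemma 4.4 applies to $U$ and $V$. Hence $J=U-V$ is a signed sum of at most $L$ cosets in $\mathbb Z^m$. Moreover, $J(e_r)>0$ for each $r$, and $J(z)=0$ whenever $z\cdot\mathbf s^*\in\Omega$.

Two unit vectors $e_r,e_{r'}$ lie in exactly the same cosets. The cosets containing them contain $e_r+h(e_{r'}-e_r)$ for all $h\in\mathbb Z$. Each other coset meets this line in nothing, a single $h\ne0$, or a residue class avoiding 0.

The union of these exceptional sets is the zero set of a product of at most $L$ factors $h-h_0$ or $\zeta^h-\zeta^{h_0}$, with $\zeta$ a root of unity. The product satisfies a reversible linear recurrence of order at most $2^L$ and is nonzero at 0. So it cannot vanish at $2^L$ consecutive integers.

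Thus, among any $2^L$ consecutive integers, some $h$ has $s^*_r+h(s^*_{r'}-s^*_r)\notin\Omega$. It follows that $\Omega$ contains no interval longer than $(2^L+1)\eta$. Since $\eta$ was arbitrary, this is a contradiction.

*Step 3: the set $T$.* Choose a countable dense subgroup $H_0\le H$. After translating $F$, all points of $H_0$ are regular. On the discrete group $\Lambda=\mathbb R\times H_0$, Step 2 defines the jump function
$$J(s,y)=F(s+,y)-F(s-,y).$$
Apply Lemma 4.4 with the shifts $((i-j+\frac12)\varepsilon,0)$, for small generic $\varepsilon$. It follows that $J$ is a finite signed sum of cosets.

Let $J_0$ be the sum of the terms whose cosets are relatively compact in $\mathbb G$. Each of these cosets has a single first coordinate; let $T$ be the set of these coordinates. Let $\Lambda_1,\dots,\Lambda_q$ be the subgroups in the remaining terms.

Take a compact interval $I$ disjoint from $T$ and a relatively compact open set $Y\subseteq H$. Choose $g_i\in\Lambda_i$ successively so that all nonempty subset sums $g_S$ lie outside a large compact set. Put
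$$F^*=\sum_{S\subseteq\{1,\dots,q\}}(-1)^{|S|}F(\cdot+g_S).$$
This alternating sum annihilates $J-J_0$, and the translates of $J_0$ involved vanish on $I\times Y$. So $F^*$ has no jumps on $I\times(Y\cap H_0)$. Since $F^*$ is locally constant on an open set of full measure, it is independent of $s$ on $I\times Y$.

As the compact set grows, $F^*\to F$ in $L_1(I\times Y)$. Hence $F$ is independent of $s$ on each component of $\mathbb R\setminus T$. It vanishes on the unbounded components, and $J$ is supported on $T\times H_0$.

*Step 4: the subgroup $H_1$.* Each $J(s,\cdot)$ with $s\in T$ is a finite signed sum of cosets in $H_0$. Let $\Gamma_1,\dots,\Gamma_r$ be the subgroups that occur and have open closure in $H$. The cosets of the other subgroups are nowhere dense.

Write $\Delta_hF=F(\cdot+(0,h))-F$. For $h_i\in\Gamma_i$, the function $\Delta_{h_1}\cdots\Delta_{h_r}F$ has no jumps on a dense set of lines. It vanishes on those lines, and hence almost everywhere. If $r=0$, this says that $F=0$.

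Otherwise let $H_1=\bigcap\bar\Gamma_i$. Translation is continuous in $L_1$, so $\Delta_h^rF=0$ for all $h\in H_1$. Since $|F|\le K$ and a bounded polynomial sequence is constant, $\Delta_hF=0$. □

## 6. Windows of bounded discrepancy

By Lemma 4.1, Theorem 1.3(a) is a consequence of the following.

**THEOREM 6.1.** *For every $K$, the number $\ell(f)$ is bounded over all $K$-tame windows $f$ in all dimensions.*

We work in an ultraproduct $G$ of groups $\mathbb Z^{D_n}$. Windows, progressions, and Fourier integrals are internal, and $\operatorname{st}$ denotes standard part. We write $X=O(Y)$ if $|X|\le CY$ for a standard $C$, and $X=o(Y)$ if $X/Y$ is infinitesimal. We write $X\asymp Y$ if each is $O$ of the other.

A window is *tame* if it is $K$-tame for a standard $K$, and *simple* if $\ell(f)=O(1)$. By Lemma 4.2(c), subtracting a simple window preserves tameness. Steps $d,d'$ are *commensurable* if $ad=bd'$ for standard nonzero integers $a,b$.

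We shall twice use the following estimate. Let $f$ be $K$-tame, let $M$ be unbounded, and let $d_1,\dots,d_m$ be pairwise incommensurable. For standard $R\ge2$ put
$$S_i=\{\xi:1/(RM)<\|d_i\cdot\xi\|\le1/M\},$$
where $\|\cdot\|$ here denotes distance to the nearest integer. Then, for standard $C\ge1$,
$$\sum_i\int_{S_i}\min\{|\hat f|,CRM\}\le eK\ln R+O(1),\tag{6.1}$$
where the $O(1)$ is independent of $R$.

To see this, note that the sets $\{\|d_i\cdot\xi\|\le1/M\}$ have measure $2/M$ and pairwise intersections of measure $o(1/M)$. For nonparallel steps the two conditions are independent. For steps $ad,bd$ with $a,b$ coprime and $|b|$ unbounded, the intersection has measure at most $(2/M)(2/M+1/|b|)$. So the left side of (6.1) is within $o(1)$ of the integral over $\bigcup S_i$. By Lemma 4.2(d), that integral is at most $2m+\int_M^{CRM}eK\lambda^{-1}d\lambda$.

### 6.1. The largest scale

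Fix an unbounded $N$. A window is *negligible along $d$* if its $L_1$ mass is $o(N)$ on every progression with step $d$ and length $O(N)$.

**LEMMA 6.2.** *Let $f$ be tame with $\|f\|_1\asymp N$. There are a step $d$ and a simple window $g$, composed of progressions with step $d$ and length $O(N)$, such that $\|g\|_1\asymp N$ and $f-g$ is negligible along $d$.*

*Proof.* Lemma 4.2(d) gives $\int|\hat f|^{4/3}=O(N^{1/3})$. Since $\|f\|_1\le\int|\hat f|^2\le\|\hat f\|_{4/3}\|\hat f\|_4$, the support of $f$ has $\asymp N^3$ additive quadruples. By the Balog–Szemerédi–Gowers and Freiman theorems [25], it has $\asymp N$ points in a translate of a generalized progression
$$Q=\Big\{\sum_{i=1}^ak_id_i:|k_i|\le N_i\Big\}$$
of bounded rank $a$ and size $O(N)$.

Choose $a$ as small as possible. Then $a\ge1$, and every $N_i$ is unbounded by the pigeonhole principle. In a torsion-free group, a generalized progression of bounded rank at least 2 with a repeated sum lies in one of lower rank and comparable size [25, Theorem 3.40]. Applied to dilates of $Q$, this shows that representations in
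$$\Gamma_0=\Big\{\sum k_id_i:k_i=O(N_i)\Big\}$$
are unique. Thus $\tau(x)=(\operatorname{st}(k_i/N_i))_i$ is a homomorphism of $\Gamma_0$ onto $\mathbb R^a$.

*A locally compact model.* The construction is in the manner of Hrushovski [15]. Let $\mu$ be the Loeb measure obtained from counting measure divided by $N$. Only countably many cosets of $\Gamma_0$ meet $\operatorname{supp}f$ in positive measure. Let $\Gamma$ be the group generated by them and $\Gamma_0$. On $\Gamma$ define
$$\rho(x)=\rho_0(x)+\int_\Gamma|f(y+x)-f(y)|\,d\mu(y),$$
where $\rho_0=\min\{1,\|\tau\|_\infty\}$ on $\Gamma_0$ and $\rho_0=1$ elsewhere. Then $\rho$ is measurable, $\rho(x-x')$ is an invariant pseudometric, and $\{\rho<1\}\subseteq Q$.

The set $Q$ is totally bounded. Indeed, some finite union $Y$ of translates of $Q$ carries all but $\varepsilon$ of the mass of $f(\cdot+x)$ on $\Gamma$, for every $x\in Q$. If $m$ of these functions are pairwise $\varepsilon$-separated in $L_1(Y)$, then $O(\log m)$ random points of $Y$ distinguish them with positive probability. Lemma 4.2(b) then bounds $m$. The set $\tau(Q)$ is bounded as well.

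Hence the completion $\mathbb G$ of $\Gamma/\{\rho=0\}$ is locally compact and second countable. Let $\pi:\Gamma\to\mathbb G$ be the natural map. The image of $\mu$ is nonzero, finite on compact sets, and invariant under a dense subgroup. It is therefore a Haar measure.

Convolve $f$ with the normalized kernel $\max\{\varepsilon-\rho,0\}$. The result is a continuous function of $\pi(x)$. By the Fubini theorem for Loeb measures, it is within $\varepsilon$ of $f$ in $L_1(\Gamma)$. Thus $f=F\circ\pi$ almost everywhere on $\Gamma$, for a nonzero integer-valued $F\in L_1(\mathbb G)$. By the same theorem, $F$ satisfies the tameness hypothesis of Proposition 5.1.

*Identifying the model.* The closure $\mathbb G_0$ of $\pi(\Gamma_0)$ is open, and $\pi^{-1}(\mathbb G_0)=\Gamma_0$. The map $\tau$ extends continuously to $\mathbb G_0$, with compact kernel.

By the structure theorem for locally compact abelian groups, $\mathbb G\cong\mathbb R^b\times H'$, where $H'$ has a compact open subgroup. Since $\tau$ vanishes on compact subgroups, countably many translates of $\tau(\mathbb R^b)$ cover $\mathbb R^a$. So $b\ge a\ge1$.

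Write $\mathbb G=\mathbb R\times H$ and apply Proposition 5.1. We may assume that $H_1\subseteq\mathbb G_0$. Since $F$ is nonzero and integrable, $H_1$ is compact. Both terms of $\rho$ then vanish on $H_1$, so $H_1$ is trivial.

Thus $H$ is discrete, $a=b=1$, and $N_1\asymp N$. Also $\mathbb G_0=\mathbb R\times H_0$, where the discrete group $H_0$ is an image of the compact group $\ker\tau$. Hence $H_0$ is finite.

Put $d=|H_0|d_1$. For $k=O(N)$ we have $\pi(kd)=(c\operatorname{st}(k/N),0)$ with a standard $c\ne0$. The function $F$ is supported on finitely many lines, and it is a compactly supported step function on each. So only finitely many cosets $x+\{kd:k=O(N)\}$ in $G$ carry positive mass of $f$. On each of them, $f(x+kd)$ agrees almost everywhere with a compactly supported step function of $k/N$. These step functions define $g$. □

**PROPOSITION 6.3.** *If $f$ is tame and $N=\|f\|_1$ is unbounded, then $\|f-g\|_1=o(N)$ for some simple $g$.*

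*Proof.* Apply Lemma 6.2 repeatedly to the remainder, as long as its norm is $\asymp N$. This gives windows $g_1,g_2,\dots$ with steps $d_1,d_2,\dots$.

Negligibility depends only on the commensurability class of the step. Also, progressions of length $O(N)$ with incommensurable steps meet in $o(N)$ points. By induction, the remainder is negligible along all earlier steps, the $d_i$ are pairwise incommensurable, and $f-g_i$ is negligible along $d_i$. It remains to bound the number $m$ of rounds.

Each $g_i$ has a jump. So there are points $x_i$ and a standard $\varepsilon\in(0,1)$ such that, apart from $o(N)$ exceptions, $f(x_i+kd_i)$ takes one value for $0<k\le\varepsilon N$ and another for $-\varepsilon N\le k<0$. Put $M=\varepsilon N/R$ and
$$w(k)=2\int_{1/(RM)}^{1/M}\sin(2\pi k\theta)\,d\theta=\frac{\cos(2\pi k/(RM))-\cos(2\pi k/M)}{\pi k}.$$
This kernel is odd, satisfies $|w(k)|\le\min\{2/M,1/|k|\}$, and has $\sum_{0<k\le RM}w(k)=\pi^{-1}\ln R+O(1)$. Its Fourier series has modulus 1 for $1/(RM)<\|\theta\|<1/M$ and vanishes almost everywhere else. Hence
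$$\int_{S_i}|\hat f|\ge\Big|\sum_kf(x_i+kd_i)w(k)\Big|\ge\pi^{-1}\ln R-O(1).$$
Since $|\hat f|\le RM/\varepsilon$, estimate (6.1) for large $R$ gives $m\le\pi eK$. □

### 6.2. Reducing the number of progressions

Applying Proposition 6.3 to smaller and smaller remainders could use more and more progressions. The next proposition prevents this.

**PROPOSITION 6.4.** *For every $K$ there is a standard $L_1(K)$ with the following property. Let $f$ be $K$-tame, $g$ simple, $\lambda$ unbounded, and $\|f-g\|_1=o(\lambda)$. Then $\|f-g'\|_1=o(\lambda)$ for some $g'$ with $\ell(g')\le L_1(K)$.*

*Proof.* Refine commensurable steps to a common multiple. This gives $g=g_1+\dots+g_m$, where $g_i$ is simple with step $d_i$ and the $d_i$ are pairwise incommensurable. The function $P_i=g_i-g_i(\cdot-d_i)$ has bounded $L_1$ norm. Hence $|\hat g_i(\xi)|\le C/\|d_i\cdot\xi\|$ for a standard $C\ge1$.

Let $\Lambda_i$ be the ordinary, finitely generated group spanned by $\operatorname{supp}P_i$. The group $\{k:kd_i\in\Lambda_i\}$ is finitely generated. Its nonzero elements have finitely many orders of magnitude, because elements of distinct orders are linearly independent. We can therefore choose $M$ with
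$$1+\|f-g\|_1=o(M),\qquad M=o(\lambda),$$
such that no $kd_i\in\Lambda_i$ has $|k|\asymp M$.

On $S_i$ we have $|\hat g_i|\le CRM$. Outside a subset of measure $o(1/M)$, we also have $|\hat f-\hat g_i|=O(M)$ there. So (6.1) gives
$$\sum_i\int_{S_i}|\hat g_i|\le eK\ln R+O(1).\tag{6.2}$$

Define
$$\phi(k)=\int_{1/(RM)<|\theta|\le1/M}\frac{\mathrm e(k\theta)}{|1-\mathrm e(\theta)|}\,d\theta.$$
This equals $\pi^{-1}\ln R+o(1)$ if $k=o(M)$. By integration by parts, it is $o(1)$ if $M=o(|k|)$. The function $\sum_kP_i(x-kd_i)\phi(k)$ has Fourier $L_1$ norm $\int_{S_i}|\hat g_i|$. On $\Lambda_i$ its standard part is $\pi^{-1}(\ln R)J_i(x)$, where
$$J_i(x)=\sum_{k=o(M)}P_i(x-kd_i).$$
The functions $J_i$ do not depend on $R$, so (6.2) yields $\sum_i\|J_i\|_B\le\pi eK$. In particular, at most $\pi eK$ of them are nonzero.

Let $G_i=\{kd_i:k=o(M)\}$. Regard $J_i$ as a finitely supported function on $\Lambda_i/(\Lambda_i\cap G_i)$. By Theorem 4.3 it is a signed sum of at most $L_0(\pi eK)$ cosets.

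The infinite cosets cancel. Indeed, their sum is finitely supported and is annihilated by a product of differences along elements of infinite order. Each such difference is injective on finitely supported functions.

A torsion class is represented by an $x$ with $nx=kd_i$, where $n$ is standard and $k=o(M)$. Sending it to $k/n$ modulo 1 embeds the torsion subgroup in $\mathbb Q/\mathbb Z$. So a subgroup of order $n$ exists only if $d_i/n\in G$. Modulo $G_i$, its cosets then have the form
$$\{x+jd_i/n:0\le j<n\}.$$
The indicator of this set is $h-h(\cdot-d_i)$, where $h$ is the indicator of the half-line $\{x+jd_i/n:j\ge0\}$.

Let $h_i$ be the signed sum of the half-lines obtained from the cosets of $J_i$. Then $P_i-(h_i-h_i(\cdot-d_i))$ has bounded $L_1$ norm and sums to zero on every coset of $G_i$. It is thus a bounded sum of terms $1_{\{x\}}-1_{\{x+kd_i\}}$ with $k=o(M)$. Summing along the lines with step $d_i$ gives $\|g_i-h_i\|_1=o(M)$.

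Consequently $\|f-\sum h_i\|_1=o(\lambda)$. Intersect all half-lines with a box containing $\operatorname{supp}f$. This does not increase the error, and it leaves at most $\pi eK\,L_0(\pi eK)$ progressions. □

*Proof of Theorem 6.1.* If the theorem fails, an ultraproduct of counterexamples is a $K$-tame window $f$ with $\ell(f)$ unbounded. Choose $g$ minimizing $\lambda=\|f-g\|_1$ subject to $\ell(g)\le L_1(K)$. The minimum exists because the condition is internal. Since $\ell(f)\le L_1(K)+\lambda$, the number $\lambda$ is unbounded.

Proposition 6.3, applied to $f-g$, gives a simple window within $o(\lambda)$ of $f$. By Proposition 6.4, it can be taken to have at most $L_1(K)$ terms. This contradicts the minimality of $\lambda$. □

## 7. Application to digital halftoning

Neighborhoods used in halftoning are geometrically simple. Call a finite set $W\subset\mathbb Z^D$ *$c$-regular* if it meets each straight line in at most $c$ runs of consecutive lattice points. The lattice points of a convex body form a 1-regular set. For regular sets the classification covers every $p$.

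**COROLLARY 7.1.** *Fix $c$ and $1\le p\le\infty$. A class of $c$-regular sets $W$ has bounded $\delta_p(1_W)$ if and only if its members can be covered by boundedly many straight lines.*

*Proof.* A set $W$ is covered by $\ell(1_W)\le\Phi(\delta_p(1_W))$ lines. Conversely, suppose that $m$ lines cover $W$, and assign each point to the first line containing it. This partitions $W$ into at most $m(c+m)$ progressions with primitive steps. With one primitive step chosen for each direction, Theorem 1.3(c) applies. □

A halftoning criterion may therefore include strokes and stars of any length, in any fixed set of lattice directions, with bounded error at every pixel. In contrast, no choice of shape or integer weights gives bounded $\delta_1$ to windows whose supports contain larger and larger squares.

## 8. Concluding remarks

We have shown that bounded rounding error survives the passage from two directions to any fixed number, and that progressions account for all windows of bounded discrepancy. Four questions remain.

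1. Lemma 2.1 gives no efficient algorithm. Can the rounding of Corollary 1.2 be computed in polynomial time?
2. The function $\Phi$ comes from a compactness argument. How fast must it grow?
3. For $p=\infty$, we have not decided which windows with unequal parallel steps have bounded discrepancy. Lines with such steps can share arbitrarily many points, which leads back to the general prefix Beck–Fiala problem.
4. For finite $p$, Theorem 1.3(a) assumes a bound for all families of translates. Does a bound for the full family of translates in each square grid suffice?
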